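# Recaptioning under Majority Misalignment: Clean-Data Complexity, Optimal Filtering and an Exchange Law for Web Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Recaptioning uses a small set of human-annotated image-text pairs to repair a large web corpus. Existing theory assumes that most captions name each concept correctly, and spends $\Theta(d^2)$ clean pairs on $d$ concepts. This paper determines how many clean pairs are needed without such a majority. Only a fraction $\alpha$ of the captions is reliable, these may have spurious and missing words, and the rest are arbitrary.

The answer is a combinatorial parameter of the images: the size of the largest set of concepts of which no web image shows $s$ together. The integer $s$ is explicit, and equals $\lfloor 1/\alpha\rfloor$ when reliable captions are error-free. Our lower bound holds for every corpus and every training method. For images with boundedly many concepts, a polynomial-time filtering loop matches it up to logarithmic factors whenever words can be attributed to concepts by type.

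In the sparse coding model no attribution is needed, and $N$ web pairs trade against $n$ clean pairs according to the law $Nn^{s-1}\approx d^s$. Polylogarithmically many clean pairs can therefore yield pure features and out-of-domain zero-shot classification for all $d$ concepts, whereas a clean set collected in advance needs nearly linear size.

## 1 Introduction

Vision-language models such as CLIP [2] learn which word belongs to which visual concept from web captions. These captions are often wrong in systematic ways. A successful remedy is to fit a captioner on human annotations, use it to rewrite and filter the corpus, and retrain [3, 4]. The annotations are the expensive input.

Sun, Zhang, Li and Wang [1] analyze this pipeline in a sparse coding model. They argue that misalignment produces neurons that mix features, and that recaptioning restores feature purity and zero-shot accuracy. In their model each concept receives its true word in most web captions, so counting words already reveals the correspondence. Their $\Theta(d^2)$ clean pairs also cover every concept many times. Thus neither data source needs the other to settle the correspondence, and two questions remain:

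> When wrong captions can outnumber right ones, how much human annotation does a web corpus need? Can recaptioning repair concepts that no annotator has seen?

**Table 1:** Comparison with the closest theoretical works.

| Work | Systematic errors | Unreliable majority | Arbitrary corpus | Recovers | Clean data |
|---|---|---|---|---|---|
| Sun et al. [1] | ✓ | | | all features | $\Theta(d^2)$ |
| Pareek et al. [6] | | ✓ | | a subspace | none |
| Meister and Valiant [10] | ✓ | ✓ | | a $1-\epsilon$ fraction | independent of $d$ |
| **This paper** | ✓ | ✓ | ✓ | all concepts | near-optimal (Theorems 4.1, 4.2) |

**Contributions:** We answer both questions with upper and lower bounds.

**1. A corpus-by-corpus characterization of clean-data complexity.** The number of clean pairs needed is governed by an independence number $\iota_s$ of the web images. No distribution on the images is assumed.

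**2. An exchange law between web data and clean data.** In the sparse coding model, the optimal number of clean pairs is $\tilde\Theta\big(1+d(d/N)^{1/(s-1)}\big)$. We also find the exact value of $\alpha$ at or below which nearly $d$ clean pairs are needed, however large the corpus.

**3. A separation between iterated and one-shot recaptioning.** Our loop chooses what to annotate after reading the web captions. With enough web data it attains pure features and zero-shot accuracy from $\mathrm{polylog}(d)$ clean pairs. Every pipeline with a clean set collected in advance needs $\tilde\Omega(d)$.

### 1.1 Related Works

**Theory of Misaligned Pairs.** Nakada et al. [5] and Pareek, Oh and Du [6] study linear contrastive learning when a mismatched caption is independent of its image. Cai et al. [7] identify which latent variables survive omission and perturbation. Our mismatched captions may depend on the image and may consistently support a false correspondence. Running several rounds of recaptioning was suggested in [3].

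**Learning from Untrusted Data.** Combining a little verified data with much untrusted data is the semi-verified model of [8]. Grouped reports are known to help against a dishonest majority [9, 11].

The closest result is due to Meister and Valiant [10]. Their evaluators each label $r$ of $d$ binary variables, and reliable evaluators err at rate $c$. With more than $d^r$ evaluators, they recover a $1-\epsilon$ fraction of the variables when $\alpha(2-2c)^r>1$. We adopt their noise model, and the idea that only a few hypotheses can each explain an $\alpha$ fraction of the reports. We study exact recovery from unordered captions, on a corpus of any size that the learner does not design. Its threshold, given by (1) below, is different.

**Active Learning.** Annotating only what is still in doubt goes back to [12]. Our leave-one-out count adapts the star-number analysis of that rule [13, 14]. The new step is to bound the number of simultaneously doubtful concepts by $\iota_s$, efficiently and from noisy captions. Independence numbers play a loosely similar role in bandits with side observations [15].

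## 2 Problem Formulation and Algorithm

There are $d\ge2$ visual concepts and a vocabulary $\mathcal V$ of $V$ words. An unknown injective *lexicon* $\pi:[d]\to\mathcal V$ gives each concept its true word. The web corpus consists of $N$ pairs $(S_p,y_p)$. Here $S_p\subseteq[d]$ is the set of at most $k$ concepts in image $p$, and the caption $y_p\subseteq\mathcal V$ is an unordered set of words. We first treat $S_p$ as observed. Theorem 4.4 recovers it from raw images.

The learner may adaptively request *clean pairs*. Each reveals the true words of at most $k$ concepts of its choice. Our algorithm requests only single-concept images.

A caption is reliable with probability $\alpha\in(0,1]$, and a reliable caption misnames each concept with probability at most $c<1/2$ (Assumption 3.2). The learner knows $\alpha$ and $c$. Define

$$G_r=\sum_{i=0}^{r-1}(1-c)^i,\qquad A_r=1+(1-2c)G_r,\qquad s=\min\{r\ge1:\ \alpha A_r>1\},\tag{1}$$

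with $s=\infty$ if there is no such $r$. For $c=0$ we have $A_r=r+1$ and $s=\lfloor1/\alpha\rfloor$.

### 2.1 Training Framework

If $s>k$, we annotate every concept. Otherwise, for a failure probability $\delta\le1/4$, set

$$\tau_r=\frac{\alpha(1-c)G_r}{r},\qquad \gamma=\min_{s\le r\le k}\frac{\alpha A_r-1}{r},\qquad L=\ln\frac{kNdV}{\gamma\delta},\tag{2}$$

and let $\lambda=\lceil1000L/\gamma^2\rceil$, $D=\lceil8L/\gamma\rceil$ and $T=\lceil3\log_2d\rceil+3$.

Assign each web pair independently and uniformly to one of $R=TD$ batches. Every round uses $D$ new batches. We keep a set $U$ of unnamed concepts, initially $[d]$, and a budget $m$, initially $1$. The following round is repeated until $U$ is empty. It refers to the types of Assumption 3.1; on a first reading, take all words to have the same type.

(S1) **Annotation:** Draw a uniformly random $J\subseteq U$ of size $\min(m-1,|U|)$ and obtain the true words of its concepts. For every $j\in U\setminus J$ and every word $v$ of the type of $j$, start a *run* with target $j$. It has the set $B=J\cup\{j\}$ and the labelling $g$ that equals $\pi$ on $J$ and $v$ at $j$. Each run goes through the round's $D$ batches in the same order, applying (S2) and (S3) to each.

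(S2) **Filtering:** Put $r_p=|S_p\cap B|$, and call image $p$ *rich* for $B$ if $r_p\ge s$. For $i\in B$, let $\mathcal P_i$ be the set of rich images of the current batch that contain $i$, and let $N_i=|\mathcal P_i|$. Weight each caption by how well it describes the other concepts of $B$:

$$\omega_{p,i}=\frac1{1+\#\{i'\in (S_p\cap B)\setminus\{i\}:\ g(i')\notin y_p\}}.\tag{3}$$

(S3) **Contrastive test:** For distinct words $w,w'$ of the type of $i$, compute

$$F_i(w,w')=\sum_{p\in\mathcal P_i}\Big(\omega_{p,i}\,\mathbf 1[w\in y_p,\ w'\notin y_p]-\tau_{r_p}\Big).\tag{4}$$

- The word $w$ *passes* for $i$ if $F_i(w,w')\ge-\gamma N_i/4$ for every such $w'$.
- The concept $i$ is *testable* if $N_i\ge\lambda$ and every other concept of its type lies in at most $\gamma N_i/16$ images of $\mathcal P_i$.
- The concept $i$ is *decided* if it is testable and exactly one word passes.

Remove all decided concepts from $B$ before the next batch.

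(S4) **Recaptioning:** If $j$ was decided in a run with target $j$, let $\hat\pi(j)$ be the word that passed there. Set $\hat\pi=\pi$ on $J$. Remove all these concepts from $U$. If $|U|$ has at least halved, replace $m$ by $\max(m/2,1)$. Otherwise double $m$.

At the end, image $p$ receives the synthetic caption $\hat\pi(S_p)$.

### 2.2 Downstream Tasks

A zero-shot task consists of a test image $x$ with concept set $S$ and of prompts $y_1,\dots,y_K\subseteq\mathcal V$. Its label is the index $l$ that maximizes $|\pi(S)\cap y_l|$, assumed unique. Encoders $(f,h)$ predict $\arg\max_l\langle f(x),h(y_l)\rangle$. An out-of-domain task may involve any concept, so we aim to recover all of $\pi$.

## 3 Technical Assumptions and Setups

### 3.1 Data Model for Captions

**Assumption 3.1** (Types and spurious words). *Concepts and words are partitioned into known types, possibly just one. Each type has at least twice as many words as concepts. Besides $\pi$, there is an unknown injective map $\tilde\pi$ of spurious words. The words $\pi(j)\ne\tilde\pi(j)$ both have the type of $j$.*

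Types represent categories such as colour, make and location. The factor two is used only in the lower bounds.

**Assumption 3.2** (Misaligned captions). *Given the images, the captions are independent, and $y_p$ has law $\alpha P_p+(1-\alpha)Q_p$. The law $Q_p$ is arbitrary. Under the reliable law $P_p$, the caption is a union of independent contributions, one from each $j\in S_p$. The contribution of $j$ is a subset of $\{\pi(j),\tilde\pi(j)\}$, and equals $\{\pi(j)\}$ with probability at least $1-c$.*

The model of [1], in which a true word is exchanged for a spurious one at rate $C_s$, corresponds to $\alpha=1$ and $c=C_s$, and has $s=1$. In general $s=1$ means $\alpha(1-c)>1/2$, so that true words hold a guaranteed majority. We study the remaining case $s\ge2$.

### 3.2 Complexity of a Corpus

**Definition 3.1.** *The independence number $\iota_s$ is the largest size of a set $B\subseteq[d]$ with $|S_p\cap B|<s$ for all $p$. The overlap $\Delta$ is the largest number of images shared by two distinct concepts of the same type.*

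In particular, $\Delta=0$ if no image has two concepts of one type, as in "blue Mercedes in a parking lot".

**Definition 3.2.** *The clean-data complexity $n^*$ is the infimum of the worst-case expected number of clean pairs, over learners that output $\hat\pi=\pi$ with probability at least $3/4$ for all admissible lexicons and caption laws.*

### 3.3 Sparse Coding Model and Encoders

**Assumption 3.3** (Sparse coding). *The web pairs are i.i.d., and there is a single type. Each concept belongs to $S_p$ independently with probability $\theta=C_z/d$. The image is*
$$x_p=\mathbf M\mathbf 1_{S_p}+\xi_p,$$
*where $\mathbf M\in\mathbb R^{d_1\times d}$ is an unknown matrix with orthonormal columns, and $\xi_p\sim\mathcal N(0,\sigma_\xi^2\mathbf I)$ is independent of $(S_p,y_p)$. The parameters $\alpha,c,C_z$ are fixed, $N\ge d$, and $N,V,d_1\le\mathrm{poly}(d)$.*

This is the image model of [1] with nonnegative codes. In it we take $d$ large, $\delta=1/d$ and $k=\lceil\ln^2d\rceil$. The probability that some image has more than $k$ concepts is then $d^{-\omega(1)}$. A tilde hides powers of $\log d$.

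Test images have the form $x=\mathbf{MP}\mathbf 1_S+\xi$ with fresh noise, $|S|=O(1)$ and $\max_{i,j}|(\mathbf P-\mathbf I)_{ij}|=O(d^{-1/2})$. We use the encoders

$$f_j(x)=\mathrm{ReLU}\big(\langle w_j,x\rangle-\tfrac12\big)-\mathrm{ReLU}\big(-\langle w_j,x\rangle-\tfrac12\big),\qquad h_j(y)=\mathbf 1[\hat\pi(j)\in y],\tag{5}$$

where $w_j$ is the mean of the web images whose synthetic caption is $\{\hat\pi(j)\}$. Up to scaling, $w_j$ is the first gradient step of the spectral contrastive loss [1, Eq. (1)] on the recaptioned single-concept images, taken from zero weights and zero bias.

## 4 Main Results

### 4.1 Intuition and Informal Insights

For this discussion take $c=0$.

**(I) Doubt survives among concepts that rarely meet.** Suppose that one unknown concept of a set $B$ has a different word from the expected one. An image with $r$ concepts of $B$ then has at most $r+1$ possible true captions. If $r+1\le1/\alpha$, the web can show all of them equally often. When this holds for every image, the learner must search $B$ by annotation.

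**(II) Filtering makes errors compete.** Take an image with $s$ doubtful concepts. A caption that misnames one of them and names the others correctly supports exactly one error. The $s$ errors therefore share a probability of at most $1-\alpha$. A reliable caption supports all $s$ true words at once. Since $\alpha>(1-\alpha)/s$, the truth outweighs the average error after filtering.

**(III) A few annotations settle many other concepts.** By (II), only about $\iota_s$ members of any set can stay in doubt when the words of the other members are known. A random sample of about $2\iota_s$ doubtful concepts thus settles half of the rest. The sample must be redrawn from the concepts still in doubt, because unreliable captions are free to be truthful about the others.

### 4.2 Clean-Data Complexity of Recaptioning

**Theorem 4.1** (**Clean-data complexity of an arbitrary corpus**). *Let Assumptions 3.1 and 3.2 hold with $s\ge2$, and fix any images $S_1,\dots,S_N$. Then*

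$$n^*\ \ge\ \frac{\iota_s}{2k}.\tag{6}$$

*If $s\le k$, the loop (S1)–(S4) runs in time polynomial in $N,d,V,L,1/\gamma$ and outputs $\hat\pi=\pi$ with probability at least $1-\delta$. For an absolute constant $C$, its expected number of clean pairs is at most*

$$C(1+\Delta)\,k^2(L/\gamma)^4\,\iota_s.\tag{7}$$

*If $s>k$, then $\iota_s=d$, and $d$ clean pairs suffice.*

**Remark 4.1.** For fixed $\alpha,c,k$ and polylogarithmic $\Delta$, this gives $n^*=\iota_s$ up to logarithmic factors, separately for each corpus. The algorithm does not need to compute $\iota_s$.

Some dependence on $\Delta$ is unavoidable. Group the concepts into pairs, use one type, and let the images be all unions of $s$ pairs. Then $\iota_s=s-1$, yet exchanging the words within a pair changes no error-free web caption.

**Theorem 4.2** (**Exchange law**). *Let Assumptions 3.1 to 3.3 hold.*

*(a) If $\alpha\le c/(1-c)$, then $n^*=\tilde\Theta(d)$, regardless of $N$.*

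*(b) If $c/(1-c)<\alpha\le1/(2-2c)$, then $2\le s<\infty$ and*

$$n^*=\tilde\Theta\Big(1+d\,(d/N)^{1/(s-1)}\Big).\tag{8}$$

*The loop (S1)–(S4) attains (8) in polynomial time, with success probability $1-o(1)$.*

**Remark 4.2.** In the range $d\le N\le d^s$, halving the annotation budget costs a factor of about $2^{s-1}$ in web data. For $c=0$ the law reads $Nn\approx d^2$ when $1/3<\alpha\le1/2$, and $Nn^2\approx d^3$ when $1/4<\alpha\le1/3$. At $N=d^s$, all $d$ concepts are named from $\mathrm{polylog}(d)$ annotations. No bound on $\Delta$ is assumed.

**Theorem 4.3** (**Failure of a fixed clean set and of unfiltered counts**). *Let $s\ge2$, in the setting of either theorem above.*

*(a) A learner that chooses its clean pairs without reading the web captions needs at least $d/(2k)$ of them in expectation to recover $\pi$ with probability $3/4$.*

*(b) There are $2^d$ lexicons, with admissible caption laws, for which all expected concept–word co-occurrence counts coincide.*

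**Remark 4.3.** Part (a) applies to the pipeline of [1] with any captioner, filter and optimizer. Part (b) shows that the information used by our loop can lie entirely in the dependence between words of the same caption. The weights (3) expose this dependence.

### 4.3 Performance on Downstream Tasks

**Theorem 4.4** (**Feature purity and zero-shot classification**). *In the setting of Theorem 4.2(b), suppose that $N\ge d\ln^2d$ and that $\sigma_\xi^2\le1/(\sqrt{d_1}\ln d)$ is known. A polynomial-time learner that sees only the pairs $(x_p,y_p)$, and has an expected $\tilde O(n^*)$ web images annotated, returns encoders (5) with the following properties.*

*(a) With probability $1-o(1)$, after relabelling the neurons, $\hat\pi=\pi$ and $\|w_j-\mathbf M_j\|^2=O(\sigma_\xi^2d_1d/N)$ for all $j$.*

*(b) For every zero-shot task, with probability $1-o(1)$, exactly the neurons $j\in S$ are active and the prediction is correct.*

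*Conversely, any method that answers every zero-shot task correctly with probability at least $3/4$ needs $\tilde\Omega(n^*)$ clean pairs.*

**Remark 4.4.** The noise energy $\sigma_\xi^2d_1$ may far exceed the signal energy. The converse holds for every architecture and training procedure.

## 5 Conclusion

Once true words lose their majority, the annotation that a corpus needs is governed by its largest set of concepts that do not appear $s$ at a time. Iterated annotation, filtering and recaptioning attains this cost, and repairs concepts that no annotator has seen.

We have not optimized the logarithmic factors or the dependence on $k$, $\gamma$ and $\Delta$. Our loop uses weighted counts and known values of $\alpha$ and $c$. Whether SGD from random initialization can implement it remains open.

---

The appendices contain all proofs.

- **Appendices A and B** fix notation and analyze one batch.
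- **Appendix C** shows that a run with correct labels leaves few concepts undecided.
- **Appendix D** proves the upper bounds of Theorems 4.1 and 4.2.
- **Appendix E** proves their lower bounds and Theorem 4.3.
- **Appendix F** proves Theorem 4.4.

## A Preliminaries

For $B\subseteq[d]$, define

$$\Phi(B)=\sum_{p\text{ rich for }B}|S_p\cap B|.$$

Let $\Phi_{\mathcal P}(B)$ be the same sum restricted to a batch $\mathcal P$, so that $\Phi_{\mathcal P}(B)=\sum_{i\in B}N_i$.

In a given round, $\mathrm{core}(B)$ denotes what remains of $B$ after (S2) and (S3) are applied to the round's $D$ batches with $g=\pi$. These two stages treat the target like any other concept. Hence $\mathrm{core}(B)$ does not depend on which member of $B$ is the target.

Put $\delta_0=e^{-20L}$ and $\delta_1=3D\delta_0$. Each of $T,D,d,V,1/\delta$ is at most $e^{2L}$. Since $G_r\le r$ and $A_r$ is increasing, we have $\tau_r\le1$ and $0<\gamma\le1$.

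We use two identities, with the convention $0^0=1$:

$$\sum_{a=1}^r\binom ra c^{a-1}(1-c)^{r-a}=G_r,\qquad (1-c)^r+(1-c)G_r=A_r.\tag{9}$$

Both follow from $cG_r=1-(1-c)^r$ when $c>0$, and are immediate when $c=0$. Using $\frac1a\binom{r-1}{a-1}=\frac1r\binom ra$, they give, for $Z\sim\mathrm{Bin}(r-1,c)$,

$$\alpha(1-c)\,\mathbb E\frac1{1+Z}=\tau_r,\qquad 1-\alpha(1-c)^r-r\tau_r=1-\alpha A_r.\tag{10}$$

Besides standard concentration inequalities, we use Turán's theorem: a graph with $\ell$ vertices and average degree at most $a$ has an independent set of size at least $\ell/(1+a)$.

## B Technical Lemmas

**Lemma B.1** (One batch). *Fix the images of a batch $\mathcal P$, each with at most $k$ concepts. Fix also a set $B$ and a labelling $g$. With probability at least $1-\delta_0$ over the captions, both of the following hold.*

*(i) If $i\in B$ is testable and $g=\pi$ on $B\setminus\{i\}$, then $\pi(i)$ passes for $i$.*

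*(ii) If $g=\pi$ on $B$, then the set $H$ of testable but undecided concepts satisfies*
$$\sum_{i\in H}N_i\le(1-\gamma/2)\,\Phi_{\mathcal P}(B).$$

*Proof.* (i) Fix $i$ and a word $w'\ne\pi(i)$ of its type. Since $\pi$ and $\tilde\pi$ are injective, at most two concepts other than $i$ can contribute $w'$ to a reliable caption. They have the type of $i$. By testability, at most $\gamma N_i/8$ images of $\mathcal P_i$ contain one of them. Each such image adds at least $-1$ to $F_i(\pi(i),w')$.

Consider any other $p\in\mathcal P_i$. If its caption is reliable and $i$ contributes exactly $\{\pi(i)\}$, then $\pi(i)\in y_p$ and $w'\notin y_p$. For a reliable caption we also have $\omega_{p,i}\ge1/(1+Z')$, where $Z'$ counts the other concepts of $S_p\cap B$ whose contribution is not exactly their true word. The count $Z'$ is independent of the contribution of $i$ and is stochastically dominated by $\mathrm{Bin}(r_p-1,c)$. By (10), the term of $p$ in (4) has nonnegative mean.

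Thus $\mathbb EF_i(\pi(i),w')\ge-\gamma N_i/8$. The terms are independent, and each lies in an interval of length one. Hoeffding's inequality gives

$$\Pr\big(F_i(\pi(i),w')<-\gamma N_i/4\big)\le e^{-\gamma^2N_i/32}\le e^{-31L}.$$

There are at most $dV\le e^L$ choices of $(i,w')$.

(ii) Write $\phi=\Phi_{\mathcal P}(B)$. If $\phi<\lambda$, then $H$ is empty, so assume $\phi\ge\lambda$. Define

$$X_i=\sum_{p\in\mathcal P_i}\big(\omega_{p,i}\mathbf 1[\pi(i)\notin y_p]-\tau_{r_p}\big).$$

If exactly $a\ge1$ words of $\pi(S_p\cap B)$ are missing from $y_p$, then each of the corresponding concepts has weight $1/a$. These weights sum to one, so

$$\sum_{i\in B}X_i=\sum_{p\in\mathcal P\text{ rich}}\Big(\mathbf 1[\pi(S_p\cap B)\not\subseteq y_p]-r_p\tau_{r_p}\Big).\tag{11}$$

The indicator has mean at most $1-\alpha(1-c)^{r_p}$. By (10) and (2), the term of $p$ has mean at most $-\gamma r_p$. The sum (11) therefore has mean at most $-\gamma\phi$, and it has at most $\phi$ independent terms. By Hoeffding's inequality, it is at most $-3\gamma\phi/4$, except with probability $e^{-\gamma^2\phi/8}\le e^{-125L}$.

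Now assume the event of (i). For $i\in H$ the true word passes, so some wrong word $w$ passes too. Hence

$$X_i\ge F_i(w,\pi(i))\ge-\gamma N_i/4.$$

For $i\notin H$ we have $X_i\ge-N_i$. Summing over $B$ gives

$$-\frac{3\gamma}4\phi\ \ge\ -\frac\gamma4\phi-\Big(\phi-\sum_{i\in H}N_i\Big),$$

which is (ii). The total failure probability is at most $e^{-30L}+e^{-125L}\le\delta_0$. $\square$

**Lemma B.2** (Balanced batches). *Fix the corpus and put $\lambda_2=150kL/\gamma$. With probability at least $1-\delta_0$ over the split into batches, every batch $\mathcal P$ and every $B\subseteq[d]$ satisfy*

$$\Big|\Phi_{\mathcal P}(B)-\frac{\Phi(B)}R\Big|\le\frac\gamma8\cdot\frac{\Phi(B)}R+\lambda_2|B|.\tag{12}$$

*Proof.* The variable $\Phi_{\mathcal P}(B)$ is a sum of independent terms in $[0,k]$. It has mean $\mu=\Phi(B)/R$ and variance at most $k\mu$. By Bernstein's inequality, with probability at least $1-2e^{-u}$ its deviation from $\mu$ is at most

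$$\sqrt{2k\mu u}+\tfrac23ku\le\gamma\mu/8+5ku/\gamma.$$

Take $u=30L|B|$. A union bound over batches and nonempty sets costs at most $2R\sum_{\ell\ge1}d^\ell e^{-30L\ell}\le\delta_0$. $\square$

## C Filtering

Call a split into batches *$b$-good* if, for every round and every fixed $B$,

$$\Pr\big(|\mathrm{core}(B)|>b\ \big|\ \text{the split and all earlier rounds}\big)\le\delta_1.$$

Write $B=B^0\supseteq B^1\supseteq\dots\supseteq B^D=\mathrm{core}(B)$ for the successive sets. Given the split, $B^t$ depends only on the first $t$ batches of the round. Lemma B.1 therefore applies conditionally to $B^t$ and the next batch.

### C.1 Arbitrary Corpus

**Lemma C.1.** *In the setting of Theorem 4.1 with $s\le k$, every split satisfying (12) is $b$-good for some*
$$b=O\big((1+\Delta)k^2L^3\gamma^{-4}\big)\,\iota_s.$$

*Proof.* Except with probability $D\delta_0$, Lemma B.1 holds at all $D$ steps. Assume this, and let $\mathcal P$ be the batch applied to $B^t$.

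An untestable concept has $N_i\le\lambda_1:=\lambda+16\Delta/\gamma$. An image that is rich for $B^{t+1}$ is also rich for $B^t$. Hence

$$\Phi_{\mathcal P}(B^{t+1})\le\sum_{i\in B^{t+1}}N_i\le(1-\gamma/2)\Phi_{\mathcal P}(B^t)+\lambda_1|B^t|.$$

Apply (12) to both sides, and use $(1-\gamma/2)(1+\gamma/8)\le(1-\gamma/4)(1-\gamma/8)$. This gives

$$\Phi(B^{t+1})\le(1-\gamma/4)\Phi(B^t)+3R(\lambda_1+\lambda_2)|B^t|.\tag{13}$$

Let $\Lambda=24R(\lambda_1+\lambda_2)/\gamma$, and suppose that $\Phi(B^t)>\Lambda|B^t|$ for every $t\le D$. By (13), $\Phi$ then shrinks by a factor $1-\gamma/8$ at each step, so $0<\Phi(B^D)\le e^{-L}kN<1$. This is impossible for an integer. Thus $\Phi(B^t)\le\Lambda|B^t|$ for some $t\le D$.

For this $t$, join two concepts of $B^t$ if they share an image that is rich for $B^t$. The degrees sum to at most $k\Phi(B^t)\le k\Lambda|B^t|$. Turán's theorem gives an independent set of size at least $|B^t|/(1+k\Lambda)$.

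This set meets each rich image in at most $1<s$ concepts, and each other image in fewer than $s$ concepts. Its size is therefore at most $\iota_s$, and

$$|\mathrm{core}(B)|\le|B^t|\le(1+k\Lambda)\,\iota_s.$$

Finally, $R=O(L^2/\gamma)$ and $\lambda_1+\lambda_2=O((1+\Delta)kL/\gamma^2)$. $\square$

### C.2 Sparse Coding Model

In this model $\gamma\ge(\alpha A_s-1)/k$, so $1/\gamma$, $L$, $\lambda$ and $R$ are polylogarithmic in $d$. Also $L=O(\log d)$, so $\delta_0\ge d^{-O(1)}$. By the Chernoff bound, every batch has at least $N/(2R)$ pairs, except with probability $\delta_0$.

**Lemma C.2.** *In the setting of Theorem 4.2(b), every split whose batches have at least $N/(2R)$ pairs is $b$-good for*

$$b=C_1\Big(1/\gamma+(R\lambda d^s/N)^{1/(s-1)}\Big),$$

*where $C_1$ depends only on $s$ and $C_z$.*

*Proof.* Condition on $B^t$, and suppose that $\ell=|B^t|>b$. The next batch consists of $N'\ge N/(2R)$ independent pairs. For every $i\in B^t$, each of them belongs to $\mathcal P_i$ with the same probability

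$$\rho=\theta\Pr\big(\mathrm{Bin}(\ell-1,\theta)\ge s-1\big)\ge\binom{\ell-1}{s-1}\theta^s(1-\theta)^d=\Omega(\ell^{s-1}/d^s).$$

For large $C_1$, this gives $N'\rho\ge10\lambda$.

Next condition on $p\in\mathcal P_i$. A concept outside $B^t$ lies in $S_p$ with probability $\theta$. For concepts inside $B^t$, note that a binomial variable $X$ satisfies $\mathbb E[X\mid X\ge a]\le a+\mathbb EX$, as one sees by revealing trials until the $a$-th success. By symmetry, a given concept of $B^t\setminus\{i\}$ thus lies in $S_p$ with probability at most $(s+C_z)/(\ell-1)$. For large $C_1$ and $d$, both probabilities are at most $\gamma/64$.

Chernoff bounds and a union bound show that, except with probability $\delta_0$, the following hold for all $i\in B^t$:

- $0.8N'\rho\le N_i\le1.2N'\rho$;
- every other concept lies in at most $\gamma N'\rho/32$ images of $\mathcal P_i$.

All concepts of $B^t$ are then testable. Except with a further probability $2\delta_0$, the images of the batch have at most $k$ concepts and Lemma B.1 holds. By its part (ii), the counts $N_i$ of the decided concepts sum to at least $(\gamma/2)\cdot0.8N'\rho\ell$. At least $\gamma\ell/3$ concepts are therefore decided.

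Since $(1-\gamma/3)^Dd<1$, the size cannot exceed $b$ at all steps. The total failure probability is at most $3D\delta_0$. $\square$

## D Recaptioning

**Termination.** Call a round *successful* if $|U|$ at least halves. There are at most $\log_2d+1$ successful rounds. A round can fail only if $m\le|U|$, so $m\le2d$ throughout. A failure doubles $m$, and a success at most halves it. The failures therefore outnumber the successes by at most $\log_2(2d)$, and there are at most $T$ rounds. Each round has at most $dV$ runs of $D$ steps, which gives the stated running time.

**Correctness.** In a run with target $j$, the labelling is correct outside $j$, whichever word $v$ was tried. At each step, the current set is determined by $J$, $j$, $v$ and earlier batches. By Lemma B.1(i), except with probability $\delta_0$, the word $\pi(j)$ passes if $j$ is testable. In that case a decision at $j$ can only return $\pi(j)$.

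A union bound over all steps gives a failure probability of at most $TdVD\delta_0\le\delta$. Under Assumption 3.3, we add the probability $d^{-\omega(1)}$ of an image with more than $k$ concepts.

**Lemma D.1** (Number of annotations). *Given a $b$-good split, the expected number of clean pairs is at most $8Tb+1$.*

*Proof.* Condition on the earlier rounds. If $|U|<m$, the loop ends in this round. Otherwise, draw $j$ uniformly from $U\setminus J$. Then $B=J\cup\{j\}$ is a uniform $m$-subset of $U$, and $j$ is uniform in $B$. Both are independent of the round's batches.

The run with target $j$ and $v=\pi(j)$ computes $\mathrm{core}(B)$. So $j$ stays unnamed only if $j\in\mathrm{core}(B)$, and

$$\Pr\big(j\in\mathrm{core}(B)\big)=\frac{\mathbb E|\mathrm{core}(B)|}m\le\frac bm+\delta_1.$$

The expected size of the new set $U$ is thus at most $|U|(b/m+\delta_1)$. By Markov's inequality, the round fails with probability at most $2b/m+2\delta_1$.

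Let $a_t$ be the value of $m-1$ in round $t$, with $a_t=0$ after termination. A success gives $a_{t+1}\le a_t/2$. A failure gives $a_{t+1}<2m$, and requires $m\le d$. Therefore

$$\mathbb Ea_{t+1}\le\tfrac12\mathbb Ea_t+4b+4d\delta_1.$$

Since $a_1=0$, we get $\mathbb Ea_t\le8b+8d\delta_1$. Sum over the $T$ rounds and use $8Td\delta_1\le1$. $\square$

In both settings the split fails to be good with probability at most $\delta_0$, and the loop never requests more than $d$ clean pairs. Lemmas C.1 and D.1 now give (7). Lemmas C.2 and D.1 give the upper bound in (8). The upper bound in Theorem 4.2(a) follows by annotating every concept.

## E Lower Bounds

Using Assumption 3.1, give each concept $j$ two words $u_j,v_j$ of its type, with all $2d$ words distinct. In instance $0$, the true word of every $j$ is $u_j$ and its spurious word is $v_j$. For $I\in[d]$, instance $I$ exchanges these roles at the concept $I$ only. In a reliable caption, each concept contributes its true word with probability $1-c$, and its spurious word otherwise.

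**Lemma E.1.** *For every fixed $B\subseteq[d]$, there are admissible caption laws for the instances $\{0\}\cup B$ with the following property. Suppose that a learner reports the true word of $I\in B$ with probability at least $3/4$ in both instance $0$ and instance $I$. Then in instance $0$, with probability at least $1/2$, the concept $I$ lies in a requested clean pair or in a web image that is rich for $B$.*

*If this holds for every $I\in B$, the expected number $n$ of clean pairs in instance $0$ satisfies*

$$kn\ge|B|/2-\mathbb E\Phi(B).\tag{14}$$

*Proof.* Fix an image $S$ and let $r=|S\cap B|$. Identify a reliable caption with the set $Y\subseteq S$ of concepts $j$ that receive $v_j$. In instance $0$ its law is

$$P^0(Y)=c^{|Y|}(1-c)^{|S|-|Y|}.$$

In instance $I$ it is $P^I(Y)=P^0(Y\triangle\{I\})$ if $I\in S$, and $P^I=P^0$ otherwise.

Because $c<1/2$, the maximum of $P^I(Y)$ over $I\in\{0\}\cup B$ is attained at $I=0$ if $Y\cap B=\emptyset$, and at any $I\in Y\cap B$ otherwise. Sum over $Y$, grouping by $a=|Y\cap B|$. By (9),

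$$\sum_Y\max_IP^I(Y)=(1-c)^r+\sum_{a=1}^r\binom rac^{a-1}(1-c)^{r-a+1}=A_r.$$

If $r<s$, then $\alpha A_r\le1$. The probability law $\bar P=\max_IP^I/A_r$ then satisfies $\bar P\ge\alpha P^I$ for every $I$, so it is admissible in all the instances. Use $\bar P$ for every such image. If $r\ge s$, use the reliable law $P^I$ in instance $I$. Each caption law depends only on its own image, so the construction also fits Assumption 3.3.

Instances $0$ and $I$ now differ only on rich images containing $I$ and on clean pairs containing $I$. Couple the two executions so that they agree unless one of these occurs, and call that event $E_I$. The learner reports $u_I$ with probability at least $3/4$ in instance $0$, and at most $1/4$ in instance $I$. Hence $\Pr(E_I)\ge1/2$.

Rich images contain at most $\Phi(B)$ concepts of $B$, and a clean pair contains at most $k$. Summing $\Pr(E_I)$ over $I\in B$ gives (14). $\square$

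**Proof of (6).** Take $B$ of size $\iota_s$ with no rich image, and apply (14). $\square$

**Lower bounds in Theorem 4.2.** For $c>0$, the sequence $A_r$ increases strictly to $(1-c)/c$, and for $c=0$ it is unbounded. Thus $s=\infty$ exactly when $\alpha\le c/(1-c)$. Since $A_1=2-2c$, we have $s\ge2$ exactly when $\alpha\le1/(2-2c)$.

In case (a) no image is rich, and (14) with $B=[d]$ gives $n^*\ge d/(2k)$.

In case (b), a union bound gives $\mathbb E\Phi(B)\le N|B|\theta(|B|\theta)^{s-1}$. This is at most $|B|/4$ whenever $|B|\le(4N\theta^s)^{-1/(s-1)}$. Also $\Phi(B)=0$ whenever $|B|=1$. Take the largest $B\subseteq[d]$ allowed by either condition. Since $N\ge d$, (14) gives

$$n^*\ge\frac{|B|}{4k}=\Omega\Big(\frac{1+d(d/N)^{1/(s-1)}}k\Big).\qquad\square$$

**Proof of Theorem 4.3.** (a) Apply Lemma E.1 with $B=\{I\}$, separately for each $I\in[d]$. No image is rich, so $I$ is annotated with probability at least $1/2$ in instance $0$. These $d$ versions of instance $0$ differ only in their web captions. The requests therefore have the same law in all of them, and summing over $I$ gives $kn\ge d/2$.

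(b) Take any lexicon with $\{\pi(j),\tilde\pi(j)\}=\{u_j,v_j\}$ for all $j$, and reliable captions as above. Let unreliable captions use each spurious word in place of the true one with probability

$$c'=\frac{1/2-\alpha c}{1-\alpha}.$$

This lies in $[0,1]$ because $\alpha c<1/2$ and $\alpha(1-c)\le1/2$. Each of $u_j$ and $v_j$ then appears with probability $1/2$ if $j\in S_p$, and never otherwise. These probabilities are the same for all $2^d$ lexicons. $\square$

## F Downstream Task

We prove Theorem 4.4. Let $a$ be a fixed vector. Let $\xi,\xi'$ be independent centred isotropic Gaussian vectors in $\mathbb R^{d_1}$, with coordinate variances at most $\sigma_\xi^2$. For any constant $A$, Gaussian and chi-squared tail bounds give, with probability at least $1-d^{-A}$,

$$|\langle a,\xi\rangle|=O\big(\sigma_\xi\|a\|\sqrt{\ln d}\big),\qquad |\langle\xi,\xi'\rangle|+\big|\|\xi\|^2-\mathbb E\|\xi\|^2\big|=O\big(\sigma_\xi^2\sqrt{d_1\ln d}\big).\tag{15}$$

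Since $d_1\ge d$, both bounds are $o(1)$ when $\|a\|\le\sqrt k$.

**Recovering the concepts.** We use a simple form of overlap clustering [16]. By (15) and a union bound, with probability $1-O(d^{-2})$,

$$\langle x_p,x_{p'}\rangle-\sigma_\xi^2d_1\mathbf 1[p=p']=|S_p\cap S_{p'}|+o(1)\qquad\text{for all }p,p'.$$

Rounding reveals all sizes and intersection sizes. The number $\nu_j$ of images with $S_p=\{j\}$ has mean $N\theta(1-\theta)^{d-1}=\Omega(\ln^2d)$. By the Chernoff bound, $\nu_j=\Omega(N/d)$ for all $j$, with probability $1-O(d^{-2})$.

Group the images of size one by their overlaps. There is one group per concept, and the overlaps with these groups determine every $S_p$, up to a common relabelling of the concepts.

Now run (S1)–(S4), annotating a single-concept web image for each request. The loop is equivariant under relabelling, so Theorem 4.2 applies. The failure events above add $o(1)$ to the expected number of requests, which we cap at $d$.

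**Purity.** When the concept sets and $\pi$ are recovered, $w_j=\mathbf M_j+\zeta_j$, where $\zeta_j$ is the mean noise of the images with $S_p=\{j\}$. Given the true concept sets, $\zeta_j\sim\mathcal N(0,\sigma_\xi^2\mathbf I/\nu_j)$. With probability $1-de^{-\Omega(d_1)}$, we have $\|\zeta_j\|^2\le2\sigma_\xi^2d_1/\nu_j$ for all $j$. This proves (a).

**Classification.** For a test image, put $a=\mathbf{MP}\mathbf 1_S$. Then $\|a\|=O(1)$ and $\langle\mathbf M_j,a\rangle=\mathbf 1[j\in S]+O(d^{-1/2})$. By (15), with probability $1-o(1)$ and simultaneously for all $j$,

$$\langle w_j,x\rangle=\langle\mathbf M_j,a\rangle+\langle\zeta_j,a\rangle+\langle\mathbf M_j,\xi\rangle+\langle\zeta_j,\xi\rangle=\mathbf 1[j\in S]+o(1).$$

Thus $f_j(x)=0$ for $j\notin S$, and $f_j(x)=\frac12+o(1)$ for $j\in S$. For every prompt $y$,

$$\langle f(x),h(y)\rangle=\tfrac12|\pi(S)\cap y|+o(1).$$

The correct prompt leads by at least $\frac12-o(1)$, which proves (b).

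**Converse.** Consider the task with $S=\{I\}$, $\mathbf P=\mathbf I$ and the two prompts $\{u_I\}$ and $\{v_I\}$. Its input has the same law in instances $0$ and $I$, and its answer is the true word of $I$. A method that answers every task with probability $3/4$ therefore satisfies the hypothesis of Lemma E.1. The choice of $B$ in Appendix E shows that it needs $\tilde\Omega(n^*)$ clean pairs. $\square$
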